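# ON ITERATION OF THE OPERATOR $I-t\nabla f$ BEYOND CONTRACTIBILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the orbits of $T=I-t\nabla f$ for all $t>0$, where $f$ is $\mu$-strongly convex on a whole Hilbert space and has an $L$-Lipschitz gradient. Their possible behaviour is decided by the number $\rho=(tL-1)(1-t\mu)$. If $\rho<1$, every orbit tends to infinity or satisfies $x_{n+2}-x_n\to0$. In that case global convergence to the minimizer fails for $t$ above an explicit number $\tau(f)\ge 2/L$, and in finite dimension it fails for $t<\tau(f)$ only when $T$ has a cycle of length two. If $\rho=1$ and the dimension is finite, the topological entropy is still zero. If $\rho>1$, positive entropy occurs already on the line, and in infinite dimension there is an $f$ for which $T^2$ contains every continuous self-map of every compact metric space. Thus, in each finite dimension, the gradient method with a constant step can be chaotic on this class if and only if $L/\mu>3+2\sqrt2$.

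AMS Subject Classification: 90 C 25, 37 N 40, 26 B 25

## 1. Introduction

Let $H\ne\{0\}$ be a real Hilbert space and let $0<\mu<L$. By $\mathcal F(\mu,L)$ we denote the class of differentiable functions $f\colon H\to R$ such that $f-\frac\mu2\|\cdot\|^2$ is convex and $\nabla f$ is $L$-Lipschitz. Such a function has a unique minimizer $\hat x$. For $t>0$ put $T=I-t\nabla f$. An orbit is a sequence $x_n=T^nx_0$. We call $T$ chaotic if it has positive topological entropy on some compact set $X$ with $T(X)\subseteq X$.

Janković and Jovanović [1] proved that $T$ is contractible (Lipschitz with a constant less than 1) exactly for $t<2/L_0$, where $L_0$ is the least Lipschitz constant of $\nabla f$. From this they obtained convergence of the gradient method. Contractibility is only sufficient for convergence, so we introduce the sets

$$G(f)=\{\,t>0\mid \text{every orbit converges to }\hat x\,\},$$

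$$P(f)=\{\,t>0\mid T^2x=x\text{ for some }x\ne\hat x\,\}.$$

We want to know which larger steps belong to $G(f)$, and what the orbits can do when they do not converge. The answers are expressed by two numbers,

$$\rho=(tL-1)(1-t\mu),\qquad \tau(f)=\inf_{p\ne0}\frac{2\,[f^*(p)+f^*(-p)-2f^*(0)]}{\|p\|^2},$$

where $f^*$ is the convex conjugate of $f$. Section 2 describes the orbits for $\rho<1$ and, in finite dimension, for $\rho=1$. Section 3 decides, in finite dimension, which steps $t\ne\tau(f)$ with $\rho<1$ belong to $G(f)$. Section 4 shows that for $\rho>1$ an iterate of $T$ can reproduce any prescribed compact dynamical system, if $f$ and the dimension are suitably chosen.

We shall need four known theorems.

THEOREM A. *Let $g\colon H\to R$ be convex and differentiable and let $M>0$. The gradient of $g$ is $M$-Lipschitz if and only if $\frac M2\|\cdot\|^2-g$ is convex, and then*

$$g(y)-g(x)-\langle\nabla g(x),y-x\rangle\ge\frac1{2M}\|\nabla g(y)-\nabla g(x)\|^2,\quad x,y\in H.$$

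THEOREM B. *If $f\in\mathcal F(\mu,L)$, then $f^*\in\mathcal F(1/L,1/\mu)$ and $\nabla f^*=(\nabla f)^{-1}$.*

THEOREM C. *Let $\Phi\colon H\to R$ be continuous and bounded below, $p_0\in H$ and $\varepsilon>0$. There is a point $p$ such that $\Phi(p)\le\Phi(p_0)$ and $\Phi(q)\ge\Phi(p)-\varepsilon\|q-p\|$ for all $q$.*

THEOREM D. *Let $W$ be a $C^1$ function on $R^m$ which is real analytic or semialgebraic. Let $(z_k)$ be a bounded sequence such that, for some $\alpha,\beta>0$ and all $k$,*

$$W(z_{k+1})+\alpha\|z_{k+1}-z_k\|^2\le W(z_k),\qquad\|\nabla W(z_{k+1})\|\le\beta\|z_{k+1}-z_k\|.$$

*Then $(z_k)$ converges.*

Theorems A and B are in Chapter 18 of [2]. Theorem C is Ekeland's principle [3], and Theorem D is a case of Theorem 2.9 in [4]. Poincaré's recurrence theorem and the basic properties of entropy, including the variational principle, are in [5].

By Theorem B we have $2/L\le\tau(f)\le2/\mu$. For quadratic functions $\tau(f)=2/L_0$. For the function on $R$ equal to $Lx^2/2$ for $x\ge0$ and to $\mu x^2/2$ for $x\le0$, we have $\tau(f)=1/L+1/\mu$.

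## 2. Orbits in the case $\rho\le1$

Throughout, $f\in\mathcal F(\mu,L)$. If $t<2/L$, then $\rho<1$ and Theorems 1–3 follow at once from contractibility. In their proofs and in Lemmas 1 and 2 we therefore assume $t\ge2/L$. We also assume there that $\hat x=0$ and $f(0)=0$, which does not affect $\tau(f)$. Put

$$a=tL-1,\qquad b=\max\{1-t\mu,0\},\qquad c=a-b,\qquad\varphi(x)=\tfrac12\|x\|^2-tf(x).$$

Then $a\ge1>b\ge0$, $ab=\max\{\rho,0\}$ and $T=\nabla\varphi$.

LEMMA 1. *Let $x,u\in H$, $v=T(x+u)-Tx$ and $D=\varphi(x+u)-\varphi(x)-\langle Tx,u\rangle$. Then $\|v\|\le a\|u\|$ and*

$$2cD\le ab\|u\|^2-\|v\|^2. \tag{1}$$

*If $b>0$ and equality holds in (1), then $2D=\langle u,v\rangle$ and $\|2v+cu\|=(a+b)\|u\|$.*

*Proof.* The functions $g=\frac b2\|\cdot\|^2-\varphi$ and $\frac{a+b}2\|\cdot\|^2-g$ are convex. Apply Theorem A to the points $x$ and $x+u$ in both orders:

$$D\le\frac b2\|u\|^2-\frac{\|bu-v\|^2}{2(a+b)},\qquad\langle u,v\rangle-D\le\frac b2\|u\|^2-\frac{\|bu-v\|^2}{2(a+b)}. \tag{2}$$

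The sum of these inequalities is equivalent to $\|2v+cu\|\le(a+b)\|u\|$, which gives $\|v\|\le a\|u\|$. Their sum with the weights $a$ and $b$ is

$$cD+b\langle u,v\rangle\le\tfrac12b(a+b)\|u\|^2-\tfrac12\|bu-v\|^2.$$

The terms with $\langle u,v\rangle$ cancel, and (1) remains. If $b>0$, equality in (1) forces equality in both parts of (2), and the last assertion follows. ∎

We shall use the functions

$$E(x,y)=\varphi(x)+\varphi(y)-\langle x,y\rangle=\tfrac12\|x-y\|^2-tf(x)-tf(y),$$

$$V(x)=E(x,Tx)+\frac1{2c}\|T^2x-x\|^2.$$

The function $V$ is continuous, and $|V(x)|\le C\|x\|^2$ for some constant $C$.

THEOREM 1. *Suppose $\rho<1$. For every orbit, either $\|x_n\|\to\infty$ or*

$$\sum_n\|x_{n+2}-x_n\|^2<\infty.$$

*In particular, every cluster point $z$ of an orbit satisfies $T^2z=z$. If $\dim H<\infty$, $f$ is real analytic or semialgebraic, and the orbit is bounded, then the sequences $(x_{2n})$ and $(x_{2n+1})$ converge.*

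*Proof.* In Lemma 1 take $u=T^2x-x$. Then $v=T^3x-Tx$ and $D=E(Tx,T^2x)-E(x,Tx)$. Hence $V(Tx)-V(x)=D+(\|v\|^2-\|u\|^2)/(2c)$, and (1) gives

$$V(Tx)\le V(x)-\frac{1-ab}{2c}\|T^2x-x\|^2. \tag{3}$$

If $\|x_n\|$ does not tend to infinity, the nonincreasing sequence $V(x_n)$ has a bounded subsequence, so it converges. Summing (3) along the orbit proves the first assertion. The second follows from the continuity of $T$.

For the last one put $u_n=x_{n+2}-x_n$, $z_k=(x_{2k},x_{2k+1},x_{2k+2})$ and $W(x,y,z)=E(x,y)+\|z-x\|^2/(2c)$. Then $W(z_k)=V(x_{2k})$ and

$$z_{k+1}-z_k=(u_{2k},u_{2k+1},u_{2k+2}),\qquad\nabla W(z_{k+1})=(-u_{2k+2}/c,\ u_{2k+2},\ u_{2k+2}/c).$$

Since $\|u_{n+1}\|\le a\|u_n\|$, these formulas and (3) give both conditions of Theorem D. ∎

A sequence is called quasi-periodic if it is a finite sum of sequences of the form $y\cos n\theta+z\sin n\theta$ with $y,z\in H$ and $\theta\in R$.

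THEOREM 2. *Suppose $\rho\le1$ and $\dim H<\infty$. If $\nu$ is a $T$-invariant probability measure with compact support, then the orbit of $\nu$-almost every point is quasi-periodic. Consequently, $T$ is not chaotic.*

*Proof.* Almost every point is a cluster point of its own orbit. For $\rho<1$ such an orbit has period one or two, by Theorem 1.

Let $\rho=1$, so that $ab=1$. Put $m_j=\int\langle x,T^jx\rangle\,d\nu(x)$. Apply Lemma 1 with $u=T^jx-x$, where $j\ge2$. By the invariance of $\nu$, the right side of (1) has integral zero, and

$$\int D\,d\nu=m_1-m_{j-1},\qquad\int\langle u,v\rangle\,d\nu=2m_1-m_{j-1}-m_{j+1}.$$

Suppose $m_{j-1}=m_1$, which is true for $j=2$. Then (1) is an equality almost everywhere. Hence $\langle u,v\rangle=2D$ almost everywhere, and integration gives $m_{j+1}=m_1$. By induction, (1) is an equality almost everywhere for every even $j$.

Thus, for almost every orbit, the map $2T+cI$ multiplies by $a+b$ the distance between any two terms whose indices have the same parity. A similarity defined on a subset of a Euclidean space is the restriction of an affine map. So $T$ agrees with an affine map $A_0$ on the even terms and with an affine map $A_1$ on the odd terms.

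The sequence $(x_{2k})$ is then a bounded orbit of $A_1A_0$, and $x_{2k+1}=A_0x_{2k}$. The Jordan form shows that $x_n=q_n+o(1)$, where $(q_n)$ is quasi-periodic with some frequencies $\theta_l$. Choose $n_k\to\infty$ such that $x_{n_k}\to x_0$ and all the sequences $e^{in_k\theta_l}$ converge. Then $x_n=\lim_kx_{n+n_k}=\lim_kq_{n+n_k}$, so $(x_n)$ is itself quasi-periodic.

On the closure of a quasi-periodic orbit, $T$ is a factor of a rotation of a compact abelian group, and so has entropy zero. Every ergodic measure with compact support is carried by such a closure. The variational principle completes the proof. ∎

EXAMPLE 1. Theorem 1 fails for $\rho=1$. Let $H=R$. Put $T(x)=1+b(x+1)$ for $x\le-1+\varepsilon$ and $T(x)=-1-a(x-1)$ for $x\ge1-\varepsilon$, and interpolate linearly in between. Since $a>1$, all slopes lie in $[-a,b]$ when $\varepsilon$ is small. So $T=I-tf'$ for some $f\in\mathcal F(\mu,L)$. For small $u\ne0$ we have $T^2(1+u)=1-u$, and the point $1+u$ has period four.

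NOTE. If $f$ is even, the first assertion of Theorem 1 holds for every $t$. Indeed, for $y=-Tx$ we have $\nabla f(x)=(x+y)/t$. Strong convexity then shows that $f(x)-\|x\|^2/t$ increases by at least $\frac\mu2\|x+Tx\|^2$ when $x$ is replaced by $Tx$. The phenomena of Section 4 therefore require asymmetry of $f$.

## 3. Properties of the set $G(f)$

Put $h(p)=f^*(p)+f^*(-p)$ and $\Psi(p)=h(p)-\frac t2\|p\|^2$. With our normalization $f^*(0)=0$, so $\Psi$ is nonnegative exactly when $t\le\tau(f)$. The next lemma bounds $V$ from both sides in terms of $\Psi$.

LEMMA 2. *Let $x\in H$, $u=T^2x-x$, $p=\nabla f(x)$ and $w=\nabla\Psi(p)$. Then $\|u\|\ge t\mu\|w\|$ and*

$$V(x)\ge t\Psi\Big(p+\frac u{t(1+b)}\Big)+\frac{1-ab}{2c(1-b^2)}\|u\|^2, \tag{4}$$

$$V(x)\le t\Psi(p)+\frac{(a+1)(b+1)}{2c}\|w\|^2. \tag{5}$$

*Proof.* Put $y=Tx$. Then $x-y=tp$ and $\nabla f(y)=-p-u/t$. The gradient of $f^*$ is Lipschitz with the constant $1/\mu\le t/(1-b)$. Expanding $f^*$ at $\nabla f(x)$ and at $\nabla f(y)$, we get for every $q\in H$

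$$f^*(p+q)\le\langle p+q,x\rangle-f(x)+\frac{t\|q\|^2}{2(1-b)},$$

$$f^*(-p-q)\le-\langle p+q,y\rangle-f(y)+\frac{t\|q-u/t\|^2}{2(1-b)}.$$

Add these inequalities, subtract $\frac t2\|p+q\|^2$ and multiply by $t$. The result is

$$t\Psi(p+q)\le E(x,y)+\frac{b\|tq\|^2+\|tq-u\|^2}{2(1-b)}.$$

For $tq=u/(1+b)$ the last term equals $\frac{b}{2(1-b^2)}\|u\|^2$. Since $1-b^2-bc=1-ab$, this proves (4).

Now put $z=\nabla f^*(-p)$. Then $w=x-z-tp=y-z$ and $Tz=x-w$. From $\nabla f(y)-\nabla f(z)=-u/t$ we obtain $\|u\|\ge t\mu\|w\|$. Also

$$t\Psi(p)=t\langle p,x-z\rangle-tf(x)-tf(z)-\tfrac12\|tp\|^2=E(x,z)-\tfrac12\|w\|^2.$$

Apply Lemma 1 at the point $z$ with the increment $w$. Here $v=Ty-Tz=u+w$ and $D=E(x,y)-E(x,z)+\|w\|^2$. Hence

$$E(x,y)\le t\Psi(p)-\tfrac12\|w\|^2+\frac{ab\|w\|^2-\|v\|^2}{2c}.$$

Since $\|v\|\le a\|w\|$, we have $\|u\|^2=\|v-w\|^2\le\|v\|^2+(2a+1)\|w\|^2$. Now (5) follows, because $ab+2a+1-c=(a+1)(b+1)$. ∎

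THEOREM 3. *Suppose $\rho<1$ and write $\tau=\tau(f)$.*

(i) *If $t<\tau$, all orbits are bounded.*

(ii) *If $t<\tau$ and $\dim H<\infty$, then $t\in G(f)$ if and only if $t\notin P(f)$.*

(iii) *If $t<1/L+\tau/2$, there are $C>0$ and $\theta<1$ such that $\|x_n-\hat x\|\le C\theta^n\|x_0-\hat x\|$ for all orbits.*

(iv) *If $t>\tau$, there is a non-empty open set of points whose orbits do not converge to $\hat x$.*

*Proof.* (i) We have $\Psi(q)\ge\frac12(\tau-t)\|q\|^2$ for all $q$. So (4) bounds both $\|u\|^2$ and $\|p+u/(t(1+b))\|^2$ by constant multiples of $V(x)$. As $\|p\|\ge\mu\|x\|$, there is $\gamma>0$ such that

$$V(x)\ge\gamma\|x\|^2,\quad x\in H. \tag{6}$$

By (3), $V$ does not increase along an orbit, so the orbit is bounded.

(ii) If $t\notin P(f)$, then by Theorem 1 the only possible cluster point of an orbit is $\hat x$. The orbit is bounded, and therefore it converges. The converse is clear.

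(iii) Since $\tau\ge2/L$, we have $t<\tau$, and (6) holds. The function $h$ is $(2/L)$-strongly convex and $h(0)=0$, so

$$\langle\nabla h(p),p\rangle\ge h(p)+\frac1L\|p\|^2\ge\Big(\frac\tau2+\frac1L\Big)\|p\|^2.$$

Thus $\|w\|\ge\delta\|p\|$, where $\delta=1/L+\tau/2-t>0$. By Lemma 2, $\|T^2x-x\|\ge t\mu^2\delta\|x\|$. Since $V(x)$ is at most a constant multiple of $\|x\|^2$, (3) gives $V(Tx)\le\theta^2V(x)$ for some $\theta\in(0,1)$. The assertion follows from (6).

(iv) Put $S=\sqrt{\max\{-t\Psi,0\}}$ and choose $p_0$ with $S(p_0)>0$. From $h(p)\ge\|p\|^2/L$ we get

$$S(p)\le k\|p\|,\qquad\text{where}\quad k=t\sqrt{\frac{a-1}{2(a+1)}}.$$

Hence $\Phi(p)=k\|p-p_0\|-S(p)$ is bounded below. Theorem C gives a point $p$ such that $S(p)\ge S(p_0)$ and $S(q)-S(p)\le(k+\varepsilon)\|q-p\|$ for all $q$. The function $S$ is differentiable at $p$, so $t\|\nabla\Psi(p)\|\le2(k+\varepsilon)S(p)$. For $x=\nabla f^*(p)$, (5) gives

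$$V(x)\le-S(p)^2\Big[1-\frac{2(k+\varepsilon)^2(a+1)(b+1)}{ct^2}\Big].$$

As $\varepsilon\to0$, the bracket tends to $1-(a-1)(b+1)/c=(1-ab)/c>0$. So the open set $\{V<0\}$ is non-empty. An orbit starting in it satisfies $V(x_n)\le V(x_0)<0=V(\hat x)$, and cannot converge to $\hat x$. ∎

EXAMPLE 2. The exceptional steps in (ii) can form a Cantor set, with $H=R^2$ and $L/\mu$ arbitrarily close to 1. Let $Z\subseteq[1,2]$ be any closed set, and let $\zeta\ge0$ be a smooth function on $R$ with the zero set $Z\cup\{0\}$. Choose smooth functions $k,m$ with compact support such that $k'$ takes every value in $[1,2]$, $m=1$ on $[-1,1]$, and $\max|m'|\cdot\max|k|\le1$. For small $\delta>0$ put

$$g(s,\theta)=m(\theta)\big[k(s+\theta^3)+\delta\theta\,\zeta(k'(s))\big].$$

This function has compact support. At a point where $g_s\ge1$ we have $m(\theta)k'(s+\theta^3)\ge1/2$. If $|\theta|\ge1$ there, then $g_\theta\ge3/2-1-O(\delta)>0$. If $|\theta|<1$, then $g_\theta=3\theta^2k'(s+\theta^3)+\delta\zeta(k'(s))$, which vanishes exactly when $\theta=0$ and $g_s=k'(s)\in Z$. So the values in $[1,2]$ taken by $g_s$ on the set $\{g_\theta=0\}$ form exactly $Z$.

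Translate $s$ and rescale $\theta$ so that the support lies in $\{s>2\max|g|,\ 0<\theta<\pi\}$, and extend $g$ with period $\pi$ in $\theta$. Regard $g$ as a function of $x\in R^2$, where $s=\|x\|^2/2$ and $\theta$ is the polar angle. Let $f=\frac12\|\cdot\|^2+\varepsilon g$.

For small $\varepsilon>0$ we can take $L/\mu$ as close to 1 as we wish, and then $\rho<1$ for all $t$. Since $f\le\frac12(1+\varepsilon/2)\|\cdot\|^2$, we have $\tau(f)\ge2/(1+\varepsilon/2)$. Let $t=2/(1+\varepsilon\sigma)$ with $\sigma\in[1,2]$. The equation $T^2x=x$ means $\nabla f(Tx)=-\nabla f(x)$. As $f$ is even, this is equivalent to $Tx=-x$, that is, to $\nabla g(x)=\sigma x$. For $x\ne0$ the last equation says that $g_s=\sigma$ and $g_\theta=0$. By Theorem 3, $t\in G(f)$ if and only if $\sigma\notin Z$.

The next theorem shows that (i) and (ii) fail for every choice of $\mu$, $L$ and $t$ with $\rho>1$.

THEOREM 4. *Suppose $\rho>1$. There is $f\in\mathcal F(\mu,L)$ on $R^2$ such that $t<\tau(f)$ and $t\notin P(f)$, while some orbit tends to infinity.*

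*Proof.* Now $a>1>b>0$ and $ab>1$, so $2\sqrt{ab}<1+ab<a+b$. Choose $\alpha\in(0,\pi/4)$ such that

$$2\sqrt{ab}<(a+b)\cos2\alpha<1+ab. \tag{7}$$

Let $C$ be the cone of vectors with polar angle in $[\alpha,\pi-\alpha]$, and let $Q$ be the projection onto $C$. Put $f(x)=\frac\mu2\|x\|^2+\frac{L-\mu}2\|Qx\|^2$. Since $\|Qx\|$ is the distance from $x$ to the polar cone of $C$, we have $f\in\mathcal F(\mu,L)$. The orthogonal decomposition with respect to these two cones gives

$$\nabla f(x)=LQx+\mu(x-Qx),\qquad f^*(p)=\frac{\|p\|^2}{2L}+\frac12\Big(\frac1\mu-\frac1L\Big)\operatorname{dist}(p,C)^2.$$

Consider $\operatorname{dist}(p,C)^2+\operatorname{dist}(-p,C)^2$ for a unit vector $p$ with polar angle $\theta$. By symmetry we may take $0\le\theta\le\pi/2$. For $\theta\le\alpha$ this sum is $\sin^2(\alpha-\theta)+\sin^2(\alpha+\theta)=1-\cos2\alpha\cos2\theta$, and for $\theta\ge\alpha$ it is nondecreasing. Its minimum is therefore $1-\cos2\alpha$. Substituting $L=(a+1)/t$ and $\mu=(1-b)/t$, we get

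$$\tau(f)=\frac2L+\Big(\frac1\mu-\frac1L\Big)(1-\cos2\alpha)=t+t\,\frac{1+ab-(a+b)\cos2\alpha}{(a+1)(1-b)}>t.$$

The function $\Psi$ is homogeneous of degree two, so $\langle\nabla\Psi(p),p\rangle=2\Psi(p)>0$ for $p\ne0$. The first assertion of Lemma 2 gives $t\notin P(f)$.

Let $e_1=(\cos\alpha,\sin\alpha)$ and $e_2=(\sin\alpha,-\cos\alpha)$, and let $J$ be the reflection in the vertical axis. For $\xi,\eta\ge0$ we have $T(\xi e_1+\eta e_2)=-a\xi e_1+b\eta e_2$. On this quadrant $JT$ acts, in the basis $e_1,e_2$, by the matrix

$$\begin{pmatrix}a\cos2\alpha&-b\sin2\alpha\\ a\sin2\alpha&b\cos2\alpha\end{pmatrix}.$$

Its determinant is $ab$, so by (7) it has a real eigenvalue $\lambda>\sqrt{ab}>1$. An eigenvector $x$ satisfies $a\xi\sin2\alpha=(\lambda-b\cos2\alpha)\eta$, so it can be taken in the quadrant. The operator $T$ is positively homogeneous and commutes with $J$. Hence $T^nx=\lambda^nJ^nx$. ∎

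## 4. Orbits in the case $\rho>1$

In this section $a=tL-1>1$, $b=1-t\mu\in(0,1)$ and $ab>1$. For $\alpha>1$ and $\beta>0$, let $\Gamma(\alpha,\beta)$ be the set of $C^\infty$ functions $\varphi\colon H\to R$ for which there is $\varepsilon>0$ such that

$$(-\alpha+\varepsilon)I\le\nabla^2\varphi(x)\le(\beta-\varepsilon)I,\quad x\in H.$$

If $\varphi\in\Gamma(a,b)$, then $f=(\frac12\|\cdot\|^2-\varphi)/t$ belongs to $\mathcal F(\mu,L)$, and $I-t\nabla f=\nabla\varphi$. So it suffices to construct $\varphi$.

LEMMA 3. *Let $\psi_1,\psi_2\in\Gamma(\alpha,\beta)$ and let $Y\subset H$ be bounded. There are $\varphi\in\Gamma(\alpha,\beta)$ and $e\in H$ such that*

$$\nabla\varphi(\nabla\varphi(e+u))=e+\nabla\psi_2(\nabla\psi_1(u)),\quad u\in Y.$$

*Proof.* The function $q=-\frac12\|\cdot\|^2$ belongs to $\Gamma(\alpha,\beta)$. Choose $r$ so that the open ball of radius $r$ about the origin contains $Y$ and $\nabla\psi_1(Y)$. Let $\omega\colon R\to[0,1]$ be smooth, equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. For $0<\delta<1$ put $\chi(x)=\omega(\delta\log(\|x\|/r))$, with $\chi(0)=1$, and let $g_i=\chi\cdot(\psi_i-q)$.

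For $\|x\|\ge r$, the function $\psi_i-q$ is $O(\|x\|^2)$ and its gradient is $O(\|x\|)$, while $\nabla\chi=O(\delta/\|x\|)$ and $\nabla^2\chi=O(\delta/\|x\|^2)$. Hence, uniformly on $H$,

$$\nabla^2(q+g_i)=(1-\chi)\nabla^2q+\chi\nabla^2\psi_i+O(\delta).$$

Fix $\delta$ so small that $q+g_i\in\Gamma(\alpha,\beta)$ for $i=1,2$. Take $e$ with $\|e\|>r\exp(1/\delta)$, and put

$$\varphi(x)=q(x)+g_1(x-e)+g_2(x+e).$$

The last two terms have disjoint supports and $\nabla^2q$ is constant, so $\varphi\in\Gamma(\alpha,\beta)$. For $\|u\|<r$ we have $\nabla\varphi(e+u)=-e+\nabla\psi_1(u)$ and $\nabla\varphi(-e+u)=e+\nabla\psi_2(u)$. ∎

THEOREM 5. *Suppose $\rho>1$ and $\dim H=\infty$. There is a $C^\infty$ function $f\in\mathcal F(\mu,L)$ with the following property. For every compact metric space $X$ and every continuous map $F\colon X\to X$, there is a homeomorphism $j$ of $X$ onto a subset of $H$ such that $T^2\circ j=j\circ F$.*

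*Proof.* Choose $a'\in(1,a)$ and $b'\in(0,b)$ with $\lambda=a'b'>1$. Put $s=\sqrt\lambda$ and $d=b'-a'$. Let $H_1$ be the space of square-summable sequences $(y_0,y_1,\dots)$ of elements of $\ell^2$, and let $U(y_0,y_1,\dots)=(y_1,y_2,\dots)$. Write $H=H_1\oplus H_1\oplus H_0$. Define self-adjoint operators which vanish on $H_0$ by

$$A_1(y,z)=(sz,\ sy+dz),\qquad A_2(y,z)=(dy+sUz,\ sU^*y).$$

Their quadratic forms are $2s\langle y,z\rangle+d\|z\|^2$ and $2s\langle y,Uz\rangle+d\|y\|^2$. The matrices $\begin{pmatrix}0&\pm s\\ \pm s&d\end{pmatrix}$ have the eigenvalues $-a'$ and $b'$. Since $\|U\|=1$, the Cauchy–Schwarz inequality gives $-a'I\le A_i\le b'I$. Moreover,

$$A_2A_1(y,0)=(\lambda Uy,0).$$

Apply Lemma 3 to the functions $\psi_i(x)=\frac12\langle A_ix,x\rangle$ from $\Gamma(a,b)$, taking for $Y$ the closed ball of radius $(1-\lambda^{-2})^{-1/2}$. This defines $f$ and $e$.

Given $X$, take a continuous injection $\iota$ of $X$ into the unit ball of $\ell^2$. Put $y(\xi)=(\lambda^{-k}\iota(F^k\xi))_{k\ge0}$ for $\xi\in X$. This map is continuous and injective, $(y(\xi),0)\in Y$, and $\lambda Uy(\xi)=y(F\xi)$. So $j(\xi)=e+(y(\xi),0)$ is the required homeomorphism. ∎

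In finite dimension a prescribed smooth system can be made to govern an open set of orbits.

THEOREM 6. *Suppose $\rho>1$. Let $B$ be the closed unit ball of $R^m$, and let $F\colon R^m\to R^m$ be a $C^\infty$ map with $F(B)\subseteq B$. There are a $C^\infty$ function $f\in\mathcal F(\mu,L)$ on $R^m\times R^m$, a point $e$ and a positive integer $N$ such that*

$$T^N(e+(x,y))=e+(F(x),0),\quad x,y\in B.$$

*If $m=1$, there are also such $f$, $e$ and $N$ on $R$ with $T^N(e+x)=e+F(x)$ for $x\in B$.*

*Proof.* Call a $C^\infty$ function $\psi$ with bounded Hessian *realizable* if, for every bounded set $Y$, there are $\varphi\in\Gamma(a,b)$, $e$ and $N\ge1$ such that $(\nabla\varphi)^N(e+u)=e+\nabla\psi(u)$ for $u\in Y$. The members of $\Gamma(a,b)$ are realizable.

Suppose that all members of $\Gamma(\alpha,\beta)$ are realizable, where $\beta\le\alpha$ and $\alpha\beta>1$, and let $\psi\in\Gamma(\alpha\beta,\alpha\beta)$. For $\alpha'<\alpha$ close to $\alpha$, the functions $\psi_1=-\psi/\alpha'$ and $\psi_2=-\frac{\alpha'}2\|\cdot\|^2$ belong to $\Gamma(\alpha,\beta)$, and $\nabla\psi_2\circ\nabla\psi_1=\nabla\psi$. Given $Y$, Lemma 3 provides $\varphi_1\in\Gamma(\alpha,\beta)$ and $e_1$ such that $(\nabla\varphi_1)^2(e_1+u)=e_1+\nabla\psi(u)$ on $Y$. Realize $\varphi_1$ on the bounded set $(e_1+Y)\cup\nabla\varphi_1(e_1+Y)$ by some $\varphi$, $e$ and $N$. Then $\varphi$, $e+e_1$ and $2N$ realize $\psi$ on $Y$.

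By induction, the members of $\Gamma(\rho^{2^k},\rho^{2^k})$ are realizable for every $k\ge0$. Since $\rho>1$, every smooth function with compact support is realizable. On the line, $F$ agrees on $B$ with the derivative of such a function, which proves the last assertion.

On $R^m\times R^m$ put

$$g_0(x,y)=\tfrac12\|x\|^2,\qquad g_1(x,y)=\langle y,F(x)\rangle,\qquad g_2(x,y)=\langle x,y\rangle.$$

Their gradients, applied in turn, give $(x,y)\mapsto(x,0)\mapsto(0,F(x))\mapsto(F(x),0)$. Take points $e_0=0$, $e_1$, $e_2$ with mutual distances greater than 4, and put $e_3=0$. Choose a smooth $\psi$ with compact support such that

$$\psi(e_i+u)=\langle e_{i+1},u\rangle+g_i(u),\quad\|u\|\le2,\quad i=0,1,2.$$

Then $(\nabla\psi)^3(x,y)=(F(x),0)$ for $x,y\in B$. Realize $\psi$ on the union of these three balls, and replace $N$ by $3N$. ∎

NOTE. In Theorems 5 and 6 the function $\varphi$ equals $q$ near the origin and outside a ball. The cut-off used in Lemma 3 allows us to replace $q$ by $q/2$ in a small ball and outside a large one. Then $T=-I/2$ in both places. So we may also require that all orbits are bounded and that the minimizer is locally attracting.

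## 5. Gradient method with a constant step

The inequality $\rho\ge1$ is equivalent to $\mu Lt^2-(L+\mu)t+2\le0$. It has solutions only when $L/\mu\ge3+2\sqrt2$, and then they form the interval $[t_-,t_+]$, where

$$t_\pm=\frac{L+\mu\pm\sqrt{L^2-6\mu L+\mu^2}}{2\mu L}.$$

THEOREM 7. *Let $\dim H<\infty$, and consider the method $x_{n+1}=x_n-t\nabla f(x_n)$.*

(i) *The relation $x_{n+2}-x_n\to0$ holds for all bounded orbits of all $f\in\mathcal F(\mu,L)$ if and only if $\rho<1$.*

(ii) *The method is chaotic for some $f\in\mathcal F(\mu,L)$ if and only if $L/\mu>3+2\sqrt2$ and $t_-<t<t_+$.*

(iii) *If $L/\mu<3+2\sqrt2$, then for every $f\in\mathcal F(\mu,L)$*

$$G(f)\setminus\{\tau(f)\}=(0,\tau(f))\setminus P(f).$$

*Proof.* For $\rho>1$ apply Theorem 6 on the line to $F(x)=1-2x^2$. This map of $[-1,1]$ has entropy $\log2$ and cycles of all lengths. Hence $T$ is chaotic and has cycles longer than two. This function and the one from Example 1 extend to $H$ by adding $\frac\mu2\|y\|^2$ in the remaining variables $y$. Now (i) and (ii) follow from Theorems 1 and 2, and (iii) follows from Theorem 3. ∎

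For large $L/\mu$ we have $t_-=\frac2L\big(1+\mu/L+O(\mu^2/L^2)\big)$. So the behaviour in Theorems 5 and 6 becomes possible once the bound $2/L$ of [1] is exceeded by a relative amount of about $\mu/L$. In the other direction, when $L/\mu<3+2\sqrt2$, Theorem 3(iii) extends the convergence theorem of [1] from $t<2/L$ to $t<1/L+\tau(f)/2$ in every Hilbert space.

On a compact interval, all orbits of a continuous map converge exactly when there is no cycle of length two; this is Coppel's theorem [6]. For $H=R$ it can be applied to $T^2$, whose slopes are at least $-ab$, and this explains the role of $\rho$ on the line. That argument depends on the order of the line. Theorems 1 and 2 show that the threshold is the same in higher dimensions. Theorems 3 and 4 show that the criterion by cycles of length two survives in finite dimension for $\rho<1$ and $t<\tau(f)$, and fails in the plane for $\rho>1$.

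Period-two theorems for symmetric networks go back to Goles and Olivos [7], and two-point energies like $E$ come from that theory [8], [9]. The usual argument with $E$ alone needs $\varphi$ to be convex or concave, which is guaranteed for $t\le1/L$ and for $t\ge1/\mu$. Together with contractibility it covers all steps only when $L/\mu\le2$. The inequalities (2) are the interpolation conditions of [10]. What is added here is their combination (1), the resulting correction term in $V$, and the comparison of $V$ with the conjugate function.

Steps beyond $2/L$ have received much attention since the experiments in [11]. Cycles of length two have been analysed near minimizers or for particular objectives in [12], [13] and [14]. Chaos has been found for particular non-convex objectives in [15] and [16]. For logistic regression, stable cycles below the threshold of local stability were found in [17]. We know of no earlier sharp boundary for the whole class $\mathcal F(\mu,L)$. In Section 4, the embedding of compact systems into a multiple of the backward shift is due to Feldman [18]. Writing an arbitrary map as the normal part of a gradient is a device used in [19], and universality by means of iterates restricted to balls follows the viewpoint of [20].

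Some cases are not settled here. We do not decide the single step $t=\tau(f)$, and we do not describe $G(f)$ inside $[t_-,t_+]$. Theorems 2 and 3(ii) are proved only in finite dimension. Finally, $f$ is assumed to be defined on all of $H$, since the inequality of Theorem A can fail on an open convex subset [21].
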